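# The optimal slowdown of polynomial-size hard-limiting NARX networks on real inputs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A NARX network remembers only a window of its past inputs and outputs. Siegelmann, Horne and Giles showed that it can nevertheless simulate any fully connected recurrent network of $N$ hard-limiting nodes, using $N+1$ hidden nodes and $2N+3$ steps for each simulated step. We determine how far this can be improved. For exact simulation on inputs from $[0,1]$, with $H$ hard-limiting hidden nodes, a hard-limiting output node and delay lines of any length, the optimal worst-case slowdown is

$$\Theta\left(N+N^2/H\right)\qquad\text{for }4\le H\le N^{O(1)}.$$

Thus no hidden layer of polynomial size removes the linear slowdown, and no hidden layer of sublinear size attains it. The lower bounds also hold for a linear output node with rational weights. They make use of non-binary inputs. For binary inputs we improve the known construction for finite state machines: every $n$-state machine can be simulated with hidden layer, output order and slowdown all $O(n^{2/5+\epsilon})$, where earlier results give $O(\sqrt n)$.

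## 1 Introduction

Networks of threshold neurons have been compared with finite state machines (FSMs) since the work of McCulloch and Pitts [11] and Minsky [12]. Alon, Dewdney and Ott [2] asked how many neurons an $n$-state machine requires. Horne and Hush [6] and Indyk [7] showed that $O(\sqrt n)$ suffice if a constant slowdown is allowed. In all of these networks, many nodes are fed back at every step.

A *NARX network* feeds back a single output. It computes

$$y(t)=\Psi\big(u(t-n_u),\ldots,u(t),\,y(t-n_y),\ldots,y(t-1)\big),\tag{1}$$

where $\Psi$ is a multilayer perceptron and $n_u,n_y$ are the input and output orders. Siegelmann, Horne and Giles [14] proved that this restriction costs at most a linear slowdown. Their Theorem 2 simulates $N$ fully connected hard-limiters with $N+1$ hidden nodes, output order $4N+1$ and slowdown $2N+3$. The construction works for any bounded input. With a linear output node, their Theorem 1 gives slowdown $N+1$. They also derive a simulation of $n$-state machines with slowdown $O(\sqrt{n\log n})$. They give no lower bounds on the slowdown.

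The closest later work concerns autoregressive computation by one neuron. Improving on Joshi et al. [8], Magen, Joshi and Vardi [10] use Sidon sets to evaluate a feedforward circuit with one neuron, in a number of steps quadratic in the circuit size. Their matching lower bound assumes that the simulation is aligned with the gates and edges of the circuit.

In this paper we find the optimal slowdown, up to a constant factor, for hard-limiting networks with inputs in $[0,1]$ and with between four and polynomially many hidden nodes. We assume nothing about the orders, or about how the simulator encodes the state. The answer is $\Theta(N+N^2/H)$, so the construction of [14] sits at the point where the two terms meet.

The main part is the bound $\Omega(N)$, which does not follow from a shortage of feedback bits. A scalar input selects among only $O(N)$ next states, so the state gains $O(\log N)$ bits per step. Moreover, the bound holds for a linear output node with integer weights, which can transmit the entire hidden layer in one step. The obstacle is dimension. The thresholds that a NARX network applies to its input are affine functions of its taps, and each step adds only one rational coordinate to the taps.

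We also give two related results. The linear bound persists when weights and inputs have polynomially many bits. For FSMs with binary input and output, size and slowdown can be reduced together to $O(n^{2/5+\epsilon})$. We do not know whether this last exponent is optimal.

## 2 Recurrent Neural Network Models

All networks have one input and one output. Inputs lie in $[0,1]$ unless stated otherwise. The activation is the hard-limiter, $\sigma(x)=1$ for $x>0$ and $\sigma(x)=0$ for $x\le0$. Logarithms are to base 2.

A *fully connected network* $\mathcal F$ with $N$ nodes starts from a fixed $z(0)\in\{0,1\}^N$ and computes

$$z_i(t)=\sigma\Big(\sum_j a_{i,j}z_j(t-1)+b_iu(t)+c_i\Big),\qquad t=1,2,\ldots\tag{2}$$

The weights are real and may be zero. The output $y(t)$ is the value of one designated node.

As in [14], the signals of a NARX network carry a tilde. We index its steps by $k=1,2,\ldots$, and the initial contents of its taps are fixed. The output tap at *lag* $j$ holds $\tilde y(k-j)$. Each of the $H$ hidden nodes applies $\sigma$ to a real affine function of the arguments in (1). In a *standard* NARX network, $\tilde y(k)$ is $\sigma$ of an affine function of the hidden nodes. Our main lower bounds hold for a larger class.

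**Definition 1** In a *generalized* NARX network, $\tilde y(k)$ is an arbitrary rational-valued function of the $H$ hidden bits at step $k$. □

This includes a linear output node with rational weights. It also includes any number of further hard-limiting layers of any width, as long as the input and the taps feed only the first layer. In that case $H$ counts the first layer alone.

**Definition 2** A NARX network *simulates* $\mathcal F$ *with slowdown* $s$ if there is an offset $d\in\{1,\ldots,s\}$ with the following property. For every input sequence $u$, if $\tilde u(k)=u(t)$ for $s(t-1)<k\le st$, then

$$\tilde y\big(s(t-1)+d\big)=y(t)\qquad\text{for all }t\ge1 .$$

In a *delayed* simulation, $d$ may be any fixed positive integer. Simulation of an FSM is defined in the same way. □

The $s$ steps during which $u(t)$ is presented form *period* $t$. We number them as *phases* $0,\ldots,s-1$.

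We often restrict an input to a finite set of values, called *letters*. Nodes that compare the input with cut points between consecutive letters form its *thermometer code*. Every real function of the letter is an affine function of this code.

## 3 Main result

**Theorem 1** The following hold for hard-limiting networks with inputs in $[0,1]$.

i. For $H\ge4$, every $N$-node network is simulated by a standard NARX network with at most $H$ hidden nodes, no input taps, and slowdown and output order $O(N+N^2/H)$.

ii. For $N\ge3$ there is an $N$-node network for which every simulation by a generalized NARX network, of any orders, satisfies
$$Hs\ge\tfrac19\lfloor (N-1)/2\rfloor^2 .$$

iii. For all sufficiently large $N$ and all $1\le H\le2^{\sqrt N}$ there is an $N$-node network for which every simulation, even a delayed one, by a generalized NARX network with at most $H$ hidden nodes and any orders satisfies
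$$s\ge\frac{N\log N}{5000\,\log(NH)} .$$ □

The lower bounds rest on two lemmas. The first says that the simulator must reproduce the thresholds of $\mathcal F$ from its taps.

Run a generalized network for $K$ steps. Designate $R$ of the inputs $u(t)$ as *probes* $p=(p_1,\ldots,p_R)$. Collect any other inputs that vary in a vector $w$, and write $\tilde y=(\tilde y(1),\ldots,\tilde y(K))$. The argument of hidden node $h$ at step $k$ is an affine function

$$\Lambda_{h,k}(p,w,\tilde y)$$

with fixed real coefficients. It involves only those outputs that precede step $k$.

**Lemma 1** Fix $w$ and $\theta\in(0,1)^R$. Suppose that, for $p$ near $\theta$, the outputs $\tilde y$ determine which of the inequalities $p_r>\theta_r$ hold. Then there are a vector $\tilde y^*\in\mathbb Q^K$ and $R$ pairs $(h,k)$ whose equations $\Lambda_{h,k}(p,w,\tilde y^*)=0$ have $p=\theta$ as their only solution. □

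**Proof:** Call the $HK$ hidden bits of a run its *record*. There are finitely many records. Hence there is a sequence of probe vectors that tends to $\theta$, exceeds $\theta$ in every coordinate, and has a constant record. Let $\tilde y^*$ be the outputs of this record, and abbreviate $\Lambda_{h,k}(p,w,\tilde y^*)$ to $\Lambda_{h,k}(p)$. By induction on $k$, any $p$ for which all the bits $\sigma(\Lambda_{h,k}(p))$ agree with the record does produce that record.

It suffices to show that the gradients of those $\Lambda_{h,k}$ that vanish at $\theta$ span $\mathbb R^R$. Suppose that some $v\ne0$ is orthogonal to all of them. These functions are unchanged by a move in direction $v$, and the remaining ones have constant sign near $\theta$. Fix a small $\delta>0$. For all late members $p$ of the sequence, both $p+\delta v$ and $p-\delta v$ have the same record as $p$. So both exceed $\theta$ in every coordinate. In the limit we get $v\ge0$ and $-v\ge0$, a contradiction.

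Q.E.D.

The second lemma gives binary vectors of which few lie in any affine subspace of small dimension. Sets of this kind are called subspace evasive [5, 13]. The proof combines a standard rank estimate for nearly orthogonal vectors [1] with a product construction in the spirit of Dvir and Lovett [5].

Let $q\ge2$ be a power of two, and let $\mathrm{tr}:\mathbb F_q\to\{0,1\}$ be the trace. For a triple $a=(\alpha,\beta,\gamma)\in\mathbb F_q^3$ define a real vector $g(a)\in\{0,1\}^{q^2}$ by

$$g(a)_{\xi,\eta}=\mathrm{tr}(\alpha\xi+\beta\eta+\gamma\xi\eta),\qquad \xi,\eta\in\mathbb F_q .$$

For a word $w=(a_1,\ldots,a_B)$ of triples, let $g(w)$ be the concatenation of the blocks $g(a_1),\ldots,g(a_B)$.

**Lemma 2** If $S\subseteq(\mathbb F_q^3)^B$ and $g(S)$ has affine dimension at most $D$, then $|S|\le q^{2B+2D/q^2}$. □

**Proof:** We first show that the images of any $m=q^2$ distinct triples have affine dimension at least $m/2$. Replace each entry $e$ of these images by $1-2e$. The inner product of two of the resulting vectors is

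$$\sum_{\xi,\eta}(-1)^{\mathrm{tr}(\alpha\xi+\beta\eta+\gamma\xi\eta)},$$

where $(\alpha,\beta,\gamma)\ne0$ is the difference of the two triples. If $\gamma=0$, this sum is zero. If $\gamma\ne0$, the sum over $\eta$ vanishes for all but one $\xi$, and the total is $\pm q$.

The Gram matrix therefore has trace $m^2$, and the squares of its entries sum to at most $m^3+m^2(m-1)<2m^3$. By the Cauchy–Schwarz inequality applied to its eigenvalues, its rank exceeds $m^4/(2m^3)=m/2$. Since $m$ is even, the affine dimension is at least $m/2$.

Now call position $i$ *rich* if $S$ contains $q^2$ words that agree before position $i$ and are pairwise different at position $i$. The differences of their images vanish in the blocks before $i$, and span at least $q^2/2$ dimensions in block $i$. Because of this triangular form, the dimensions from different rich positions add. So at most $2D/q^2$ positions are rich.

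The prefix tree of $S$ branches at most $q^3$ ways at a rich position and at most $q^2$ ways elsewhere. The bound follows.

Q.E.D.

**Proof of Theorem 1, part iii:** Put $T=\lceil 8\log(NH)/\log N\rceil$, and let $q$ be the largest power of two with $4Tq^2\le N$. Then $q^2>N/(16T)$. Since $H\le2^{\sqrt N}$, for large $N$ we have $T\le\sqrt N/16$. Hence $q>N^{1/4}$, and

$$q^{T/2}>N^{T/8}\ge NH .\tag{3}$$

*The network.* Identify the elements of $\mathbb F_q$ with the letters $0,1/q,\ldots,(q-1)/q$. The network $\mathcal F$ has three parts.

The first part computes the thermometer code of the input and passes it along a shift register. It holds the codes of the last $3T$ inputs, which we read as $T$ triples.

The second part has three nodes for each of these triples $(\alpha,\beta,\gamma)$ and each pair $(\xi,\eta)$. The integer $\mathrm{tr}(\alpha\xi)+\mathrm{tr}(\beta\eta)+\mathrm{tr}(\gamma\xi\eta)$ is an affine function of the register. The three nodes compare it with $1/2$, $3/2$ and $5/2$. Their alternating sum is its parity, which is the corresponding entry of $g$. Denote these entries by $g_1,\ldots,g_{Tq^2}$.

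The third part is the output node. It computes $\sigma(u-\theta)$ with

$$\theta=\frac14+\sum_{j=1}^{Tq^2}\rho_jg_j .\tag{4}$$

Here the $\rho_j$ are positive, linearly independent over $\mathbb Q$, and have sum at most $1/2$.

The number of nodes is $3T(q-1)+3Tq^2+1\le4Tq^2$. We add idle nodes to reach $N$.

*The inputs.* A *round* consists of $3T$ letters, one input $0$, and a probe. At the last step of a round, $\mathcal F$ reports whether the probe exceeds the threshold (4) determined by the letters of that round.

Present $R$ rounds, followed by zeros. The letters form a word $w$ of $TR$ triples, which we also regard as a vector in $\mathbb Q^{3TR}$. Let $\theta(w)\in(0,1)^R$ be the vector of thresholds. A simulator with slowdown $s$ and offset $d$ gives all $R$ answers within $K=(3T+2)sR+d$ steps.

*The dimension count.* For each $w$, Lemma 1 supplies a rational vector $\tilde y^*(w)$ and a set of $R$ pairs $(h,k)$. There are at most $\binom{HK}{R}\le(eHK/R)^R$ such sets. So one set serves all the words in some $S$ with

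$$|S|\ge q^{3TR}(eHK/R)^{-R}.$$

The coefficients of $p$ in its $R$ equations form a fixed invertible matrix. Solving for $p$ shows that, on $S$, the vector $\theta(w)$ is one fixed real affine function of

$$\big(w,\tilde y^*(w)\big)\in\mathbb Q^{3TR+K}.$$

Any $3TR+K+2$ of these points satisfy a nontrivial affine dependence with rational coefficients. The vectors $\theta(w)$ satisfy the same dependence. By (4) and the independence of the $\rho_j$, so do the vectors $g(w)$. Thus $g(S)$ has affine dimension at most $3TR+K$.

Apply Lemma 2 with $B=TR$ and take $R$th roots. This gives

$$q^{\,T-2(3T+K/R)/q^2}\le eHK/R.\tag{5}$$

As $R\to\infty$, the ratio $K/R$ tends to $(3T+2)s\le5Ts$, whatever the offset. Therefore

$$q^{\,T(1-16s/q^2)}\le14\,THs .$$

If $s\le q^2/32$, this yields $q^{T/2}\le Tq^2H\le NH$, contrary to (3). Hence

$$s>\frac{q^2}{32}>\frac{N}{512\,T}.$$

Finally $T\le9\log(NH)/\log N$, which gives the stated bound.

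Q.E.D.

Part ii uses Lemma 1 with a single probe. The rest is a transcendence degree argument of the kind familiar in algebraic complexity [4].

**Proof of Theorem 1, part ii:** Let $m=\lfloor(N-1)/2\rfloor$. Choose $m^2$ algebraically independent numbers

$$\theta_{i,j}\in\Big(\frac{i-1}m,\frac im\Big),\qquad 1\le i,j\le m .$$

At most $m$ nodes of $\mathcal F$ compute the thermometer code for the letters $1/m,\ldots,m/m$. Another $m$ nodes compute $\sigma(u(t)-\theta_{i,j})$, for $i=1,\ldots,m$, when the previous input was $j/m$. The active nodes of this second group form an initial segment. The output node computes the parity of their number from their alternating sum.

On the inputs $j/m,\ p,\ 0$, the value $y(3)$ changes whenever $p$ crosses some $\theta_{i,j}$. A simulator produces $y(3)$ within $K=3s$ steps. By Lemma 1, each $\theta_{i,j}$ is the only root of an equation $\Lambda_{h,k}(p,j/m,\tilde y^*)=0$ with $k\le K$ and $\tilde y^*$ rational.

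For a fixed node $h$, the coefficients of these equations lie in the field generated by at most $3K$ numbers:

- its weights on the input at lags $0,\ldots,K-1$;
- its weights on the output at lags $1,\ldots,K-1$;
- for each $k\le K$, its bias plus the total contribution of the initial tap contents at step $k$.

All the $\theta_{i,j}$ therefore lie in a field of transcendence degree at most $3KH=9Hs$. Hence $m^2\le9Hs$.

Q.E.D.

For the upper bound, each hidden node does the work of several nodes of $\mathcal F$. As in [10], its weights are placed at lags that do not interfere with each other. As in [14], a signal in the output stream controls the sequencing.

**Proof of Theorem 1, part i:** We may assume that every $b_i$ is $\pm1$. If $b_i\ne0$, divide the weights of node $i$ by $|b_i|$. If $b_i=0$, the argument of the node takes finitely many values. Lower the bias slightly, so that no value is zero and the node's function is unchanged. Then scale until all values exceed $1$ in absolute value, and set $b_i=1$.

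*The layout.* Let $J$ be the largest even number with $J\le\min(H-2,2N)$. Put

$$I=\lceil2N/J\rceil,\qquad N'=IJ\le4N,\qquad L=3N',\qquad W=IL,\qquad s=9W .$$

Then $s=27N'^2/J=O(N+N^2/H)$. Add idle nodes to $\mathcal F$ and number all nodes as $rJ+h$, with $0\le r<I$ and $0\le h<J$, so that node $rJ+h$ has input weight $(-1)^h$. This is possible because at least $N$ places are available for each sign.

In period $t$ the output will be

$$\begin{cases}
z_{rJ+h}(t)&\text{at phase }rL+h,\quad 0\le r<I,\ 0\le h<J,\\
z_i(t)&\text{at phase }2W+i,\quad0\le i<N',\\
1&\text{at phases }5W,\ldots,7W-1,\\
0&\text{at all other phases.}
\end{cases}\tag{6}$$

We call the first two groups the *data* and the third the *marker*. The data of one period contain at most $2N'<W$ ones. At least $2W$ zeros separate the data from the marker on either side.

Take $n_y=10W$. Initialize the taps as if the earlier periods had the form (6) with state $z(0)$. We assume inductively that all outputs so far follow (6), and produce the next one.

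*Sequencing.* Let $\zeta\in\{0,2W\}$. We construct an affine function of the taps that has arbitrarily prescribed values at phases $\zeta,\ldots,\zeta+W-1$, and is as negative as desired at all other phases.

For $0\le e,i<W$, at phase $\zeta+e$ the tap at lag $4W+\zeta+i$ holds phase $5W+e-i$ of the previous period. It equals $1$ exactly when $i\le e$. A linear combination of these $W$ taps therefore gives any prescribed function of $e$.

The $W+1$ taps at lags $3W+\zeta,\ldots,4W+\zeta$ are all $1$ exactly at phases $\zeta,\ldots,\zeta+W-1$. Subtract a large multiple of the number of zeros among them. This gives the required function.

By adding such a function to the argument of a node, we can give the node its own bias at each of several chosen phases in the range, and turn it off at every other phase.

*Computing nodes.* For $0\le h<J$, hidden node $h$ has input weight $(-1)^h$. For every $r$ and every $0\le j<N'$ it has weight $a_{rJ+h,\,j}$ at lag $7W+rL+h-j$. It is turned on only at the phases $r'L+h$, with bias $c_{r'J+h}$.

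At such a phase, the lag belonging to $(r,j)$ points to phase $2W+(r'-r)L+j$ of the previous period. This phase lies strictly between $W$ and $3W$. It holds $z_j(t-1)$ if $r=r'$, and $0$ otherwise. So the node computes $z_{r'J+h}(t)$.

*The copying node.* This node has weight $1$ at the lags $2W-r(L-J)$, for $0\le r<I$. It is turned on only at phases $2W,\ldots,2W+N'-1$, with bias $-1/2$.

At phase $2W+r'J+h$, the lag belonging to $r$ points to phase $rL+e$ of the current period, where $e=(r'-r)J+h$. This phase lies in $[0,W)$. If $r\ne r'$, then $e\notin[0,J)$ and $|e|<L/3$, so the phase holds $0$. If $r=r'$, it holds $z_{r'J+h}(t)$, which is thus copied.

*The marker node.* This node fires when at least $W$ of the $2W-1$ taps at lags $s-W+1,\ldots,s+W-1$ equal $1$. That window cannot meet both data and marker. It contains at least $W$ ones exactly when its center lies in the marker. So the node reproduces the marker one period later.

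At most one of these $J+2$ hidden nodes fires at any step. Their OR, which is also their sum, continues (6). In particular $y(t)$ appears at a fixed phase of period $t$.

Q.E.D.

When $H\le N^c$, part iii gives $s\ge N/(5000(c+1))$. Together with parts i and ii, this yields

**Corollary 1** Fix $c\ge1$ and let $4\le H\le N^c$. The optimal worst-case slowdown for simulating $N$-node hard-limiting networks on inputs in $[0,1]$, by standard NARX networks with at most $H$ hidden nodes and arbitrary orders, is $\Theta(N+N^2/H)$. The same holds for generalized NARX networks. The implied constants depend only on $c$. □

## 4 Related Results

We now restrict the input, first to finitely many bits and then to a single bit.

### 4.1 Finite precision

The proof of part iii uses irrational weights and arbitrarily fine probes. Neither is needed for standard networks and simulation without delay.

**Theorem 2** For standard NARX networks and simulation without delay, the bound of Theorem 1 iii holds for a network $\mathcal F$ whose weights are rationals of $O(N^2\log N)$ bits. It holds even if the simulation need only be correct on inputs of $O(N^2\log N)$ bits. □

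**Proof:** Keep $T$, $q$ and the network from part iii, changing only the $\rho_j$. Let $M$ be the least power of two with $M\ge4(N+2)!\,q^{N+1}$. Put

$$\rho_j=M^{-j},\qquad\delta=M^{-Tq^2-1},$$

and restrict the inputs to multiples of $\delta$. Then $\log(1/\delta)=O(N^2\log N)$.

Suppose that $s\le q^2/32$. Use one round, so that the answer appears within $K=(3T+2)s$ steps. Put $m=3T+K$, and note that $m\le8Ts\le N$.

For each word $w$, the probes $\theta(w)$ and $\theta(w)+\delta$ receive different answers. Let $\tilde y^*(w)$ be the outputs on the first probe. Consider the first step $k$ at which some hidden node $h$ differs between the two runs. The earlier outputs agree. So $\Lambda_{h,k}(p,w,\tilde y^*(w))$ has a nonzero coefficient of $p$, and its root is within $\delta$ of $\theta(w)$.

One pair $(h,k)$ serves a set $S$ of at least $q^{3T}/(HK)$ words. On $S$, the threshold $\theta(w)$ is within $\delta$ of a fixed affine function of the integer vector $(qw,\tilde y^*(w))\in\{0,\ldots,q\}^m$.

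By Cramer's rule, any $m+2$ of these vectors satisfy a nontrivial affine dependence with integer coefficients $\lambda_i$ such that

$$\sum_i|\lambda_i|\le(m+2)!\,q^{m+1}\le M/4 .$$

The integer vector $v=\sum_i\lambda_ig(w_i)$ has entries of absolute value at most $M/4$, and

$$\Big|\sum_jM^{-j}v_j\Big|=\Big|\sum_i\lambda_i\theta(w_i)\Big|\le\frac{\delta M}4=\frac14M^{-Tq^2}.$$

If $v$ had a first nonzero entry $v_j$, the left side would be at least $\frac23M^{-j}$. So $v=0$, and $g(S)$ has affine dimension at most $m$. Lemma 2 now gives (5) with $R=1$, which contradicts (3) as before.

Q.E.D.

### 4.2 Finite state machines

In this subsection all signals, including the initial tap contents, are binary.

For an $n$-state FSM, a small slowdown alone is easy to obtain. Writing out the state in binary gives slowdown $O(\log n)$ with $O(n\log n)$ hidden nodes. The difficulty is to keep size and slowdown small together. The construction of [14] makes both $O(\sqrt{n\log n})$, and combining it with [6, 7] makes both $O(\sqrt n)$.

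**Theorem 3** For every $\epsilon>0$, each $n$-state FSM with binary input and output is simulated by a standard NARX network with no input taps whose number of hidden nodes, output order and slowdown are all $O(n^{2/5+\epsilon})$.

Conversely, a common bound on the number of hidden nodes, both orders and the slowdown of standard NARX networks that suffices for all such machines is $\Omega((n\log n)^{1/3})$. □

We store many bits of the transition table in each weight and recover them by binary search. Extracting digits from weights is a familiar device; see, for example, [9]. Here it meets an obstacle. The search must select the same weight many times, while the pulses that select it travel along the delay line and pass the other weights. The next lemma keeps these repeated selections from interfering. Its proof adapts Behrend's sphere construction [3].

**Lemma 3** Let $0<\eta<1$. For all large $P$ there are a set $Z\subseteq\{0,\ldots,P-1\}$ and, for each $z\in Z$, a set $C_z\subseteq\{0,\ldots,P-1\}$, all of size at least $P^{1-\eta}$, with the following property. If $c,c'\in C_z$ and $z+c'-c\in Z$, then $c=c'$. □

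**Proof:** Fix an integer $D>2/\eta$ and put $M=\lfloor P^{1/D}/2\rfloor$. Identify each vector in $\{0,\ldots,M-1\}^D$ with the integer that has these digits in base $2M$. Adding two such integers produces no carries.

Let $Z$ be a largest level set of $x\mapsto|x|^2$, and let $C_z$ be a largest level set of $x\mapsto\langle z,x\rangle$. Each has at least $M^{D-2}/D$ elements, which is at least $P^{1-\eta}$ for large $P$.

If $z'=z+c'-c$ lies in $Z$, then $z'+c=z+c'$ also holds for the vectors. Since $c'-c$ is orthogonal to $z$, we have $|z'|^2=|z|^2+|c'-c|^2$. Hence $c=c'$.

Q.E.D.

**Proof of Theorem 3:** Let $\ell=\lceil\log n\rceil+1$. The table of the FSM maps an $\ell$-bit index, consisting of state and input, to an $\ell$-bit entry, consisting of next state and output.

*Storage.* Fix a small $\eta>0$. Let $P$ be the least power of two with $P^{5-2\eta}\ge8\ell2^\ell$. For small enough $\eta$ we have $P^2=O(n^{2/5+\epsilon})$. Let $b$ be the largest power of two not exceeding $P^{1-\eta}$. We may assume that $n$ is large, so that $b\ge\ell$. Shrink $Z$ and every $C_z$ from Lemma 3 to exactly $b$ elements.

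We use $b$-bit words

$$v(m,z,r),\qquad 0\le m<P^2,\quad z\in Z,\quad0\le r<P .$$

Each word holds a number of entries that is a power of two and at least $b/(2\ell)$. There is room for at least $P^3b^2/(2\ell)\ge2^\ell$ entries. All ranges are powers of two. So the index, padded with zeros, splits into four bit fields that specify $m$, $z$, $r$ and a position within the word.

*Slots.* Divide each period into *slots* of six steps, with outputs $e_1e_2e_3\,0\,x\,0$. The bit $x$ is the value of the slot. The header $e_1e_2e_3$ is $111$ in the first slot, $011$ in certain *read slots*, and $000$ in the others. This extends the interleaving used in [14].

Take $n_y=2s$, and let the output node be the OR of the hidden nodes. The number of mismatches between given taps and a fixed pattern is an affine function. So a hidden node can be turned off unless the pattern is present.

The pattern $111$ occurs once per period, and hence a node can be confined to any one phase. We use one such node for each header bit equal to $1$, and one for the value of each slot that is not a read slot. Such a slot is a *gate*. Its value can be any threshold function of the input and of earlier slots in the current or previous period.

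The pattern $0110$ occurs exactly before the values of the read slots. These values are produced by $P^2$ further *memory nodes*, which are off unless that pattern has just occurred.

*One period.* The current state is in fixed slots of the previous period. The taps are initialized accordingly. A period has four stages.

1. For each possible pair $(z,r)$, a gate tests whether the index specifies it. After these $bP$ gates, every Boolean function of $(z,r)$ takes a single gate.

2. Put $F=6P$. The next $2PF+1$ gates are numbered $-PF,\ldots,PF$. Those numbered $(c-z)F-r$ with $c\in C_z$ are set to $1$ and called *pulses*. The others are set to $0$.

3. Next come $P$ *frames* of $F$ slots each, all with the same layout. In the numbering of stage 2, frame $c\in\{0,\ldots,P-1\}$ has a single read slot, numbered $\lambda+cF$ for a constant $\lambda$. Earlier gates of the frame hold a copy of the field $m$ and a $b$-bit *trial value*, specified below.

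4. Finally, $O(b)$ gates select the required entry from the word found in stage 3. They write the next state and the output.

*Reading.* Memory node $m$ is off unless the copied field equals $m$. For all $z'\in Z$ and $0\le r'<P$, it has weight $v(m,z',r')$ on the slot at distance $\lambda+z'F+r'$. It subtracts the trial value, using powers of two as weights, and has bias $1/2$.

Consider the read slot of a frame $c'\in C_z$. The weight $v(m,z',r')$ multiplies slot $(c'-z')F-r'$, which belongs to stage 2. Since $|r-r'|<F$, this slot is a pulse exactly when $r'=r$ and $z'=z+c'-c$ for some $c\in C_z$. By Lemma 3, this happens exactly when $(z',r')=(z,r)$. So in every frame belonging to $C_z$, the read slot reports whether $v(m,z,r)$ is at least the trial value.

*Binary search.* The frames maintain a register $a_1,\ldots,a_b$, most significant bit first, which starts at zero. In frame $c$, a gate $f_i$ tests whether $c$ is the $i$th smallest element of $C_z$. The trial value has bits $a_i\vee f_i$. If the read slot returns $o$, the new register has bits $a_i\vee(f_i\wedge o)$.

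Each of these is a threshold function. A frame thus needs $3b+2\log P+1\le F$ slots, and any remaining slots are zero. Frames outside $C_z$ leave the register unchanged. The $b$ frames in $C_z$ determine the bits of $v(m,z,r)$ in order.

A period has $O(P^2)$ slots, and the network has $O(P^2)$ hidden nodes. This proves the upper bound.

*The converse.* We count, as in [2]. Consider machines on the states $\mathbb Z_n$ that start in state $0$ and output $1$ exactly when the current state is $0$. Input $0$ adds one to the state, and input $1$ applies an arbitrary map. The $n^n$ maps give pairwise different input–output behaviors.

There are $2^{O(B^2)}$ threshold functions of $O(B)$ bits. So if the number of hidden nodes, both orders and the slowdown are at most $B$, there are only $2^{O(B^3)}$ choices of node functions, initial contents, slowdown and offset. Hence $B^3=\Omega(n\log n)$.

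Q.E.D.

## 5 Conclusion

Output feedback suffices to simulate fully connected networks [14]. We have determined its cost in time for hard-limiting NARX networks of polynomial size that must be exact on inputs from $[0,1]$. With $H\ge4$ hidden nodes, the optimal slowdown is $\Theta(N+N^2/H)$. Longer delay lines, further layers behind the first, and a linear output node with rational weights do not change this order. The linear term remains even if the answers may be delayed by any fixed amount.

These lower bounds do not cover continuous activations or a linear output node with irrational weights. Two further questions concern binary inputs. First, is a linear slowdown still necessary for hidden layers of polynomial size? Our proof needs inputs with many bits. Second, what is the best common exponent of size and slowdown for finite state machines? Theorem 3 places it between $1/3$ and $2/5$.

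## References

[1] N. Alon. Perturbed identity matrices have high rank: proof and applications. *Combinatorics, Probability and Computing*, 18:3–15, 2009.

[2] N. Alon, A.K. Dewdney, and T.J. Ott. Efficient simulation of finite automata by neural nets. *Journal of the ACM*, 38(2):495–514, 1991.

[3] F.A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *Proceedings of the National Academy of Sciences*, 32:331–332, 1946.

[4] P. Bürgisser, M. Clausen, and M.A. Shokrollahi. *Algebraic Complexity Theory*. Springer, 1997.

[5] Z. Dvir and S. Lovett. Subspace evasive sets. In *Proceedings of the 44th ACM Symposium on Theory of Computing*, pages 351–358, 2012.

[6] B.G. Horne and D.R. Hush. Bounds on the complexity of recurrent neural network implementations of finite state machines. *Neural Networks*, 9(2):243–252, 1996.

[7] P. Indyk. Optimal simulation of automata by neural nets. In *Proceedings of STACS 95*, LNCS 900, pages 337–348. Springer, 1995.

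[8] N. Joshi, G. Vardi, A. Block, S. Goel, Z. Li, T. Misiakiewicz, and N. Srebro. A theory of learning with autoregressive chain of thought. In *Proceedings of the Conference on Learning Theory*, 2025.

[9] P. Koiran and E.D. Sontag. Vapnik–Chervonenkis dimension of recurrent neural networks. *Discrete Applied Mathematics*, 86:63–79, 1998.

[10] R. Magen, N. Joshi, and G. Vardi. The surprising expressivity of a single neuron with autoregressive chain-of-thought. arXiv:2610.17283, 2026.

[11] W.S. McCulloch and W.H. Pitts. A logical calculus of the ideas immanent in nervous activity. *Bulletin of Mathematical Biophysics*, 5:115–133, 1943.

[12] M.L. Minsky. *Computation: Finite and Infinite Machines*. Prentice–Hall, 1967.

[13] P. Pudlák and V. Rödl. Pseudorandom sets and explicit constructions of Ramsey graphs. In *Complexity of Computations and Proofs*, Quaderni di Matematica 13, pages 327–346, 2004.

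[14] H.T. Siegelmann, B.G. Horne, and C.L. Giles. Computational capabilities of recurrent NARX neural networks. Technical Report UMIACS–TR–95–12 and CS–TR–3408, University of Maryland, 1995. Journal version in *IEEE Transactions on Systems, Man, and Cybernetics, Part B*, 27(2):208–215, 1997.
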